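# Offline Policy Evaluation under Covariate Shift and Local Differential Privacy via Fine-to-Coarse Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller wants to know what a pricing policy will earn in a new market, using $n$ logged transactions that are accessible only under $\varepsilon$-local differential privacy (LDP). The logging policy and both covariate densities are unknown, and the densities need not be smooth. We determine the minimax exponent of this problem, with and without interaction, in every dimension $d$, for every Hölder smoothness $\beta$ of the reward and $\gamma$ of the importance weight.

With interaction, the rate is $(n\varepsilon^2)^{-\min\{1/2,\,(\beta+\gamma)/(2d)\}}$ up to subpolynomial factors. It is attained by balancing covariates from the finest resolution to the coarsest, so that later rounds cancel the privacy noise of earlier ones. If the records are privatized once and for all, the parametric rate requires both $\beta+\gamma\ge 3d/2$ and $\min(\beta,\gamma)\ge d/2$. The same exponents govern average treatment effects in observational studies and the choice among a fixed list of policies.

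## 1 Introduction

**Data-generating Process** Contexts lie in $\mathcal X=[0,1]^d$ and prices in a finite menu $\mathcal T$. There are $n$ source users with i.i.d. records $(X^P,T^P,Y^P)$. The context has density $p$, the price follows a logging policy $\pi_{\rm off}(\cdot\mid X^P)$, and the reward is the potential outcome $Y^P=Y(T^P)\in[0,1]$. Independently, there are $n$ target users with i.i.d. contexts $X^Q$, whose law $Q$ has density $q$. The mean reward $f_t(x)=\mathbb E[Y(t)\mid X=x]$ is common to both markets. Put

$$\mu_t(x)=p(x)\,\pi_{\rm off}(t\mid x),\qquad w_t(x)=q(x)/\mu_t(x).$$

All of these functions are unknown. Fix a constant $\Lambda\ge3$.

**Assumption 1** (Unconfoundedness and overlap). *For every $t$, $Y(t)$ is independent of $T^P$ given $X^P$, and $1/\Lambda\le\mu_t\le\Lambda$.*

**Assumption 2** (Smoothness). *For some $\beta>0$, $\gamma\ge0$ and every $t$, $\|f_t\|_{C^\beta}\le\Lambda$ and $\|w_t\|_{C^\gamma}\le\Lambda$.*

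Here $C^s$ is the Hölder class with $\lceil s\rceil-1$ derivatives, and $C^0$ means bounded and measurable. Thus $\gamma=0$ imposes no regularity on the logging policy or on the market shift. When $p=q$, the weight $w_t$ is the inverse propensity score.

**Policy Evaluation under Local Differential Privacy** The value of a measurable policy $\pi$ is

$$V(\pi)=\sum_{t\in\mathcal T}\int\pi(t\mid x)f_t(x)q(x)\,dx .$$

The analyst sees only the transcript $W$ of a protocol, including any public randomness.

**Definition 1.** A protocol is *$\varepsilon$-LDP* if, given the records $z_1,\dots,z_{2n}$, its transcript has density $\prod_i m_i(W\mid z_i)$ with respect to a fixed measure, and $m_i(W\mid z)\le e^\varepsilon m_i(W\mid z')$ for all $i,W,z,z'$. It is *non-interactive* if each user sends one message through an $\varepsilon$-LDP kernel that depends only on the public randomness.

The product form holds for any conversation in which users see only their own record and the public messages. The definition therefore allows repeated, adaptive questioning of the same user [9]. Throughout,

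$$0<\varepsilon\le1,\qquad N=\varepsilon\sqrt n,\qquad a=\beta/d,\qquad b=\gamma/d .$$

The parametric rate is $1/N$. Constants $c,C$ do not depend on $n,\varepsilon,\pi$ or the instance, and $N$ is taken sufficiently large.

**Previous Approaches** Mun, Xu and Fan [14] privatize a histogram once, following [1], and maximize a binwise lower confidence bound. They allow continuous prices and weaker overlap than Assumption 1, but give no rate under privacy. For a finite menu and $\beta\le1$, averaging their bound over the target market certifies a policy's value to within roughly $h^\beta+h^{-d}/N$ at bandwidth $h$. At best this is the regression rate $N^{-\beta/(\beta+d)}$. Rates of this kind also govern locally private bandits with transfer [13].

A policy's value can be much easier to estimate than the reward function. Without privacy, the parametric rate is attainable when $\beta+\gamma>d/2$, even for rough covariate densities [12], and this threshold is sharp [17]. Under local privacy, Ohnishi and Awan [16] treat randomized experiments, and Kormos and van der Vaart [10] develop rate-doubly-robust inference under a fixed mechanism. The usual doubly robust argument multiplies two nuisance rates. With the rates $N^{-\beta/(\beta+d)}$ and $N^{-\gamma/(\gamma+d)}$, it reaches $1/N$ only when $\beta\gamma\ge d^2$.

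The closest minimax result is due to Butucea, Rohde and Steinberger [3]. For the integrated square of a univariate density, they find smoothness thresholds $3/4$ without interaction and $1/2$ with it. Our thresholds agree with theirs when $\beta=\gamma$ and $d=1$. A policy's value, however, involves division by an unknown rough density, and below the threshold its interactive rate is strictly slower than theirs. Rough designs also slow non-private estimation of conditional treatment effects [7].

**Our Contribution** We find the minimax exponent for all $\beta,\gamma,d$ in both privacy models. The conditions for the parametric rate are as follows, and each is sharp apart from its boundary.

| Access to the records | Parametric rate when |
|---|---|
| No privacy [12, 17] | $\beta+\gamma>d/2$ |
| Interactive LDP (Theorem 2) | $\beta+\gamma>d$ |
| Non-interactive LDP (Theorem 1) | $\beta+\gamma>3d/2$ and $\min(\beta,\gamma)>d/2$ |

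Suppose, as in [14], that the logging policy and the shift have no assumed smoothness. Then the best non-interactive rate is $N^{-\beta/\max(d,\,\beta+d/2)}$, which is not parametric for any $\beta$. The best interactive rate is $N^{-\min(1,\,\beta/d)}$.

The interactive estimator combines covariate balancing [5] with the adjoint of the cascadic multigrid iteration [2]. The non-interactive estimator is a private form of double cross-fitting [15]. The lower bounds use moment matching [4, 11], which Issartel [8] developed for sequentially interactive LDP. We prove a version that allows full interaction, and use a separate argument to show that a rough design defeats non-interactive protocols even with public randomness.

## 2 Policy evaluation without interaction

**Reduction to one integral.** Write $\pi(t\mid x)=(1+\pi(t\mid x))-1$. Then $V(\pi)$ is a signed sum of $2|\mathcal T|$ integrals $\int\chi f_tq$, each with a known measurable $\chi:\mathcal X\to[1,2]$. We estimate them on disjoint groups of users, which changes only constants. Fix one and set

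$$\mu=\chi\mu_t,\qquad f=f_t,\qquad w=w_t,\qquad \psi=\int fw\mu=\langle f,w\rangle_\mu .$$

We need no smoothness of $\mu$, and hence none of $\pi$.

A *mark* is a bounded number $\omega$ computed from a user's record. It *has density $H$* if $\mathbb E[\omega g(X)]=\int gH$ for all bounded $g$, where $X$ is that user's context. With $S=\chi(X^P)\mathbb 1\{T^P=t\}$, the marks $S$, $SY^P$ and $\chi(X^Q)$ have densities $\mu$, $\mu f$ and $\mu w$.

**Privacy mechanism.** Fix an integer $r\ge\max(\beta,\gamma)$. Level $l$ partitions $\mathcal X$ into $K_l=2^{ld}$ dyadic cubes. Let $\mathcal V_l$ and $\mathcal W_l$ be the piecewise polynomials on this partition of degree at most $r$ and $2r$. Let $\Pi_l$ and $\Pi'_l$ be the corresponding orthogonal projections in Lebesgue $L^2$.

Choose an orthonormal basis $(\varphi_{l,k})_k$ of $\mathcal W_l$ by rescaling one polynomial basis to each cube. Then $\sum_k|\varphi_{l,k}|\le C_rK_l^{1/2}$. All marks will be bounded by $2B$, where $B\ge1$ is the constant of Lemma 6.

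> **Algorithm 1** (Private projection $\mathsf R_l[H]$).
> 1. Take a fresh batch of users and a mark $\omega$ with density $H$.
> 2. Each user releases $(\omega\varphi_{l,k}(X))_k$, adding independent Laplace noise of scale $4BC_rK_l^{1/2}/\varepsilon$ to every entry.
> 3. Return the function in $\mathcal W_l$ whose coefficients are the batch averages.

This is the Laplace mechanism, so it is $\varepsilon$-LDP. Its piecewise constant version is the mechanism of [1, 14].

**Estimator.** Algorithm 2 in Appendix A forms independent, nearly unbiased estimates of the projections of $f$ and $w$. It inserts them into a doubly robust formula, which it evaluates from releases at all levels.

We call $\Delta$ a *lower bound* for a class of protocols if the following holds for $\mathcal T=\{0,1\}$. For each task below, every protocol in the class, followed by any decision rule, incurs loss at least $\Delta$ with probability at least $1/8$ on some instance satisfying Assumptions 1 and 2 with $p=q$.

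- Estimate the value $V_1$ of always choosing price 1, under absolute error.
- Estimate the average treatment effect $V_1-V_0$, under absolute error.
- Choose between the two constant policies, with regret as the loss.

**Theorem 1** (Non-interactive rate). *Let*

$$\kappa=\max\Big\{1,\ \ a+b,\ \ \max(a,b)+\tfrac12,\ \ \tfrac{a+b}2+\tfrac34\Big\}.$$

*(i) Under Assumptions 1 and 2, for every policy $\pi$, Algorithm 2 gives a non-interactive $\varepsilon$-LDP estimator with*

$$\big(\mathbb E(\hat V-V(\pi))^2\big)^{1/2}\le C(\log N)^C\,N^{-(a+b)/\kappa}.$$

*If $\min(a,b)>1/2$ and $a+b>3/2$, the bound is $C/N$.*

*(ii) The quantity $N^{-(a+b)/\kappa}e^{-C\sqrt{\log N}}$ is a lower bound for non-interactive protocols. If $a+b\ge1/2$, so is $cN^{-(a+b)/\kappa}$, even when $Q$ is disclosed after privatization.*

The proof is in Appendices C.1 and D.4.

## 3 Policy evaluation with interaction

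**Fine-to-coarse balancing.** Suppose $\beta\ge\gamma$. Given current weights $\hat w$, a fresh batch measures the imbalance $\mu w-\mu\hat w$ at some level $l$, and the server adds a fixed multiple of this measurement to $\hat w$.

We begin with about $N$ cubes. This makes the bias about $N^{-(a+b)}$, but leaves the weights very noisy. We then repeat the update at successively coarser levels. Users compute their reports with the current weights, so each round sees the noise left by earlier rounds and removes its coarse part. Noise introduced at level $l$ then affects $\langle\hat w,f\rangle_\mu$ only through a residual of $f$ of size $2^{-l\beta}$. The noiseless solution is already balanced at all coarser levels, so these corrections preserve it.

If $\beta<\gamma$, we exchange the roles of $f$ and $w$. Algorithm 3 gives the details. It needs to know only $\Lambda$, the upper bound $r$, and which of the two functions is smoother.

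**Theorem 2** (Interactive rate).

*(i) Under Assumptions 1 and 2, for every policy $\pi$, Algorithm 3 gives an $\varepsilon$-LDP estimator with*

$$\big(\mathbb E(\hat V-V(\pi))^2\big)^{1/2}\le \frac CN+C\Big(\frac{\log^5N}{N}\Big)^{a+b}.$$

*It uses $O(\log N)$ rounds and questions each user at most once.*

*(ii) The quantity $\max\{c/N,\ N^{-(a+b)}e^{-C\sqrt{\log N}}\}$ is a lower bound for all $\varepsilon$-LDP protocols.*

*(iii) Suppose it is known in advance that $p=q\equiv1$. Then $c\max\{N^{-1},N^{-2(a+b)/(1+a+b)}\}$ is a lower bound for all $\varepsilon$-LDP protocols. If $\gamma=0$, so is the quantity in (ii).*

The proof is in Appendices C.2 and D.3. The first bound in (iii) is the bilinear analogue of the interactive rate in [3]. It shows that public target contexts do not move the threshold $\beta+\gamma=d$. For public $Q$ with $\gamma>0$ and $\beta+\gamma<d$, we do not determine the exact interactive exponent. We also leave open the subpolynomial factors in both theorems.

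**Corollary 3** (Pessimistic bounds and policy selection). *Let $\rho$ be the upper bound in Theorem 1(i) or 2(i). Then $\hat V-\rho/\sqrt\alpha$ lies in $[V(\pi)-2\rho/\sqrt\alpha,\,V(\pi)]$ with probability at least $1-\alpha$. From any fixed number of candidate policies, one can select a policy with expected regret $O(\rho)$. In the corresponding privacy model, neither exponent can be improved, taking $\alpha<1/8$ for the first claim.*

*Proof.* The first claim is Markov's inequality for the squared error. For the second, evaluate the candidates on disjoint groups and choose the largest estimate. Its regret is at most twice the largest error. Optimality follows from part (ii) of each theorem. ∎

When $p=q$ and there are no target users, half of the source contexts can play their role. The theorems therefore also give the minimax exponents for the average treatment effect in an observational study.

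## A Algorithms

Set $\eta=1/(2\Lambda)$ and $\delta=1/(2\Lambda^2)$, so that $\delta\le\eta\mu\le1$. Every occurrence of $\mathsf R$ uses a new batch. If an iterate has $\|\hat\theta_j\|_\infty>B$, that run *aborts* and the final estimate is $\hat\psi=0$.

> **Algorithm 2** (Non-interactive estimate of $\psi$).
> 1. Let $L$ be maximal with $K_L\le\min(N^{1/\kappa},N/\log^5N)$. Put $J=\lceil\delta^{-1}\log N\rceil$ and $l_j=L$ for all $j$.
> 2. Separately for $\theta=f$ and $\theta=w$, start from $\hat\theta_J=0$. For $j=J,\dots,1$, using batches of size $n_j=\lfloor n/(8J)\rfloor$, set
> $$\hat\theta_{j-1}=\hat\theta_j+\eta\,\Pi_L\big(\mathsf R_L[\mu\theta]-\hat\theta_j\,\mathsf R_L[\mu]\big).$$
> Call the two results $\hat f$ and $\hat w$.
> 3. For $H\in\{\mu,\mu f,\mu w\}$, using a batch of size $\lfloor n/(12(l+1)^2)\rfloor$ at level $l$, define
> $$\hat I_H(g)=\sum_{l=0}^L\int\mathsf R_l[H]\,(\Pi'_l-\Pi'_{l-1})g,\qquad \Pi'_{-1}=0.$$
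> 4. Return $\hat\psi=\hat I_{\mu w}(\hat f)+\hat I_{\mu f}(\hat w)-\hat I_\mu(\hat f\hat w)$.

All marks and levels in Algorithm 2 are fixed in advance, so all users can report simultaneously.

> **Algorithm 3** (Fine-to-coarse balancing).
> 1. Put $(\theta,\bar\theta)=(w,f)$ if $\beta\ge\gamma$, and $(\theta,\bar\theta)=(f,w)$ otherwise.
> 2. Let $L$ be maximal with $K_L\le N/\log^5N$. Let $k_0$ be the least integer with $(1-\delta)^{k_0}\le2^{-r-2d}$. Put $J=2k_0L$ and $l_j=\min(L,\lceil j/k_0\rceil)$.
> 3. Start from $\hat\theta_J=0$. For $j=J,\dots,1$, publish $\hat\theta_j$ and, using batches of size $n_j=\lfloor n/(8j^2)\rfloor$, set
> $$\hat\theta_{j-1}=\hat\theta_j+\eta\,\Pi_{l_j}\big(\mathsf R_{l_j}[\mu\theta]-\mathsf R_{l_j}[\mu\hat\theta_j]\big).$$
> The second release uses the mark $S\hat\theta_j(X^P)$.
> 4. Ask $\lfloor n/2\rfloor$ fresh users for $SY^P\hat\theta_0(X^P)$ if $\theta=w$, or for $\chi(X^Q)\hat\theta_0(X^Q)$ if $\theta=f$, with Laplace noise of scale $4B/\varepsilon$. Return the average $\hat\psi$.

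## B Technical lemmas

The norms $\|\cdot\|_\mu$ and $\|\cdot\|_2$ are equivalent. We use two standard facts about polynomials. For a level-$l$ cube $A$,

$$\|g\mathbb 1_A\|_\infty\le C|A|^{-1/2}\|g\mathbb 1_A\|_2\qquad(g\in\mathcal W_l),\tag{1}$$

so $\Pi_l$ and $\Pi'_l$ are uniformly bounded on $L^\infty$. By Taylor's theorem, for $0\le s\le r$,

$$\|g-\Pi'_lg\|_2\le\|g-\Pi_lg\|_2\le C2^{-ls}\|g\|_{C^s}.\tag{2}$$

Let $f_L$ and $w_L$ be the $L^2(\mu)$-projections of $f$ and $w$ onto $\mathcal V_L$. Orthogonality and (2) give

$$|\psi-\langle f_L,w_L\rangle_\mu|=|\langle f-f_L,w-w_L\rangle_\mu|\le CK_L^{-a-b}.\tag{3}$$

**Lemma 4** (Noise of one release). *Let $K_l\le N$, and let $\xi=\mathsf R_l[H]-\Pi'_lH$ come from a batch of size $n'$. Then $\mathbb E\xi=0$ and, for every $g\in L^2$,*

$$\mathbb E\Big(\int\xi g\Big)^2\le\frac{CK_l\|g\|_2^2}{n'\varepsilon^2},\qquad \Pr\Big(\|\xi\|_\infty>\frac{CK_l\log N}{\varepsilon\sqrt{n'}}\Big)\le N^{-10}.$$

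*Proof.* Unbiasedness follows from $\mathbb E[\omega\varphi_{l,k}(X)]=\int H\varphi_{l,k}$. One user's contribution to $\int\mathsf R_l[H]g$ is $\omega\,\Pi'_lg(X)$ plus noise of variance at most $CK_l\|g\|_2^2/\varepsilon^2$. By (1), $\|\Pi'_lg\|_\infty^2\le CK_l\|g\|_2^2$. This proves the variance bound.

Each coefficient of $\xi$ averages $n'$ independent centered variables with sub-exponential norm at most $CK_l^{1/2}/\varepsilon$. Apply Bernstein's inequality, take a union bound over the $O(N)$ coefficients, and use $\sum_k|\varphi_{l,k}|\le C_rK_l^{1/2}$. ∎

**Lemma 5** (The update operator). *Let $U_lg=g-\eta\Pi_l(\mu g)$.*

*(a) $U_l$ is a self-adjoint contraction on $L^2(\mu)$ and acts separately on each level-$l$ cube. It is the identity on the $L^2(\mu)$-orthogonal complement of $\mathcal V_l$, and has norm at most $1-\delta$ on $\mathcal V_l$.*

*(b) If $k$ such operators are applied to $g$ in order of nonincreasing level, the result has supremum norm at most $C(k+1)\|g\|_\infty$.*

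*Proof.* (a) The form $\langle\Pi_l(\mu g),g'\rangle_\mu=\int\Pi_l(\mu g)\,\mu g'$ is symmetric. If $g$ is $\mu$-orthogonal to $\mathcal V_l$, then $\Pi_l(\mu g)=0$. On $\mathcal V_l$, the map $g\mapsto\eta\Pi_l(\mu g)$ is also symmetric in Lebesgue $L^2$, with quadratic form $\int\eta\mu g^2$. Its eigenvalues therefore lie in $[\delta,1]$.

(b) Consider a step at level $l$ applied to the current function $g'$, and let $A$ be a level-$l$ cube. All earlier operators had level at least $l$, so they act as contractions within $A$. Hence

$$\|g'\mathbb 1_A\|_\mu\le\|g\mathbb 1_A\|_\mu\le C|A|^{1/2}\|g\|_\infty .$$

By (1), this step changes the function by at most $C\|g\|_\infty$ on $A$. Sum over the steps. ∎

**Lemma 6** (Recursion and stability). *In either algorithm, until the run aborts, the errors $e_j=\hat\theta_j-\theta_L$ satisfy*

$$e_J=-\theta_L,\qquad e_{j-1}=U_{l_j}e_j+\eta\xi_j,\qquad \xi_j\in\mathcal V_{l_j}.\tag{4}$$

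*Set $\xi_j=0$ after an abort. Then $\xi_J,\dots,\xi_1$ are martingale differences, and for deterministic $g$,*

$$\mathbb E\langle\xi_j,g\rangle_\mu^2\le\frac{CK_{l_j}\|g\|_\mu^2}{n_j\varepsilon^2}.\tag{5}$$

*For a suitable constant $B=B(d,r,\Lambda)$, the run aborts with probability at most $N^{-9}$.*

*Proof.* Given the past, the update has mean $\eta\Pi_{l_j}(\mu(\theta-\hat\theta_j))$. This is immediate for Algorithm 3. For Algorithm 2, note that $g\hat\theta_j\in\mathcal W_L$ whenever $g\in\mathcal V_L$, so $\int g\hat\theta_j\mathsf R_L[\mu]$ has conditional mean $\int g\hat\theta_j\mu$.

Since $\mathcal V_{l_j}\subset\mathcal V_L$, we have $\Pi_{l_j}(\mu(\theta-\theta_L))=0$, which gives (4). Lemma 4 and $\|\hat\theta_j\|_\infty\le B$ give (5).

For stability, first consider the contribution of $e_J$. By Lemma 5(a) on each cube and (1),

$$\|U_L^k\theta_L\|_\infty\le C(1-\delta)^k.\tag{6}$$

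This covers all steps of Algorithm 2 and the first $k_0L$ steps of Algorithm 3. After those $k_0L$ steps the bound is $CK_L^{-2}$, and by Lemma 5(b) it stays below $CJK_L^{-2}\le C$. Thus the noiseless iterates are bounded by a constant $B_0$ that does not depend on $B$. Take $B=B_0+1$.

In both algorithms $n_j\ge cn/J^2$ and $J\le C\log N$. By Lemma 4, with probability at least $1-2JN^{-10}$, every $\xi_j$ satisfies

$$\|\xi_j\|_\infty\le CK_LJ\log N/N\le C/\log^3N .$$

By Lemma 5(b), their total contribution to any iterate is at most $CJ^2/\log^3N$. This is below 1 for large $N$, so no abort occurs on this event. ∎

Aborts contribute $O(N^{-9})$ to the mean squared error. We ignore this contribution below.

## C Proofs of the upper bounds

### C.1 Proof of Theorem 1(i)

Write $K=K_L$ and $s=\min(\beta,\gamma)$. For $\theta\in\{f,w\}$ define

$$E_\theta=-U_L^J\theta_L+\eta\sum_{j=1}^JU_L^{j-1}\xi_j\in\mathcal V_L .$$

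Unless the run aborts, $E_\theta=\hat\theta-\theta_L$. The first term is $O(1/N)$ by (6). For the sum, use martingale orthogonality, self-adjointness, (5), and the geometric decay of $U_L^{j-1}$ on $\mathcal V_L$. This gives

$$\mathbb E\langle E_\theta,g\rangle_\mu^2\le\tau^2\|g\|_\mu^2\quad(g\in\mathcal V_L),\qquad \tau^2=CK\log N/N^2 .$$

Summing over an orthonormal basis gives $\mathbb E\|E_\theta\|_\mu^2\le CK\tau^2$. The two runs are independent, so

$$\mathbb E\langle E_f,E_w\rangle_\mu^2\le CK\tau^4.\tag{7}$$

The functions $\hat f$, $\hat w$ and $\hat f\hat w$ lie in $\mathcal W_L$. Given the two runs, the mean of $\hat\psi$ is therefore

$$\langle\hat f,w\rangle_\mu+\langle f,\hat w\rangle_\mu-\langle\hat f,\hat w\rangle_\mu=\langle f_L,w_L\rangle_\mu-\langle E_f,E_w\rangle_\mu .$$

Its distance from $\psi$ is controlled by (3) and (7).

It remains to bound the conditional variance. Let $(\hat g,g)$ be one of $(\hat f,f)$, $(\hat w,w)$ and $(\hat f\hat w,fw)$. Then $\|g\|_{C^s}\le C$. Since $\hat f$ and $\hat w$ are bounded by $B$,

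$$\mathbb E\big[\|\hat g-g\|_2^2;\ \text{no abort}\big]\le C(2^{-2Ls}+K\tau^2).$$

By (2), $\|(\Pi'_l-\Pi'_{l-1})\hat g\|_2\le C2^{-ls}+\|\hat g-g\|_2$. Lemma 4 now bounds the expected conditional variance of $\hat I_H(\hat g)$ by

$$CN^{-2}\sum_{l=0}^L(l+1)^2K_l\,(2^{-2ls}+K\tau^2).$$

Altogether, the root mean squared error is at most a constant times

$$K^{-a-b}+\frac{K^{3/2}\log^2N}{N^2}+\frac1N\Big(\sum_{l=0}^L(l+1)^22^{l(d-2s)}\Big)^{1/2}.\tag{8}$$

Since $N\ge K^\kappa$, the definition of $\kappa$ makes each of $K^{3/2}/N^2$, $K^{1/2-\min(a,b)}/N$ and $1/N$ at most $K^{-a-b}$. Also $K\ge cN^{1/\kappa}/\log^5N$. This proves the general bound.

If $\min(a,b)>1/2$ and $a+b>3/2$, then $K\asymp N^{1/(a+b)}$. The sum in (8) is bounded and the middle term is $o(1/N)$, so the error is $O(1/N)$. ∎

### C.2 Proof of Theorem 2(i)

Write $K=K_L$ and $s=\max(\beta,\gamma)$, which is the smoothness of $\bar\theta$. The last step of Algorithm 3 estimates $\langle\hat\theta_0,\bar\theta\rangle_\mu$ without bias and with variance $O(N^{-2})$. Moreover,

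$$\langle\hat\theta_0,\bar\theta\rangle_\mu=\langle f_L,w_L\rangle_\mu+\langle e_0,\bar\theta\rangle_\mu .$$

By (3), it suffices to bound the last term.

Define deterministic functions $g_0=\bar\theta$ and $g_j=U_{l_j}g_{j-1}$. This recursion visits the levels from coarse to fine, in the opposite order to the algorithm. By (4) and self-adjointness,

$$\langle e_0,\bar\theta\rangle_\mu=\eta\sum_{j=1}^J\langle\xi_j,g_{j-1}\rangle_\mu-\langle U_{l_1}\cdots U_{l_J}\theta_L,\bar\theta\rangle_\mu .\tag{9}$$

By (6) and contractivity, the last term is $O(K^{-2})=O(1/N)$.

We claim that

$$\|g_{j-1}\|_\mu\le C2^{-l_js}.\tag{10}$$

For $1\le l\le L$, the function $g_{(l-1)k_0}$ differs from $\bar\theta$ by an element of $\mathcal V_l$. By (2), its distance from $\mathcal V_l$ is at most $C2^{-ls}$. Since $g_{lk_0}=U_l^{k_0}g_{(l-1)k_0}$, Lemma 5(a) gives

$$\|g_{lk_0}\|_\mu\le C2^{-ls}+2^{-r-2d}\,\|g_{(l-1)k_0}\|_\mu .$$

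As $s\le r$, induction yields $\|g_{lk_0}\|_\mu\le C2^{-ls}$. The norms $\|g_j\|_\mu$ are nonincreasing, so (10) follows.

By martingale orthogonality, (5) and (10), the sum in (9) has second moment at most

$$CN^{-2}\sum_{j=1}^Jj^2\,2^{l_j(d-2s)}.$$

If $s>d/2$, this is $O(N^{-2})$, because $l_j\ge j/(2k_0)$. If $s\le d/2$, then $\min(a,b)\le1/2$, and the square root of this expression is at most

$$CJ^{3/2}K^{1/2-\max(a,b)}/N\le CK^{-1/2-\max(a,b)}\le CK^{-a-b}.$$

The total root mean squared error is thus $O(N^{-1}+K^{-a-b})$, with $K\asymp N/\log^5N$. Each user reports at most once, through the Laplace mechanism, and there are $J+1=O(\log N)$ rounds. ∎

## D Proofs of the lower bounds

### D.1 Construction of problem instances

Since $p=q$, we may give each target user a full source record, so that there are $2n$ i.i.d. records. For a signed measure, $\|\cdot\|$ denotes its total variation norm.

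Fix a nonzero $C^\infty$ function $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Divide $\mathcal X$ into $K=h^{-d}$ cubes, where $1/h$ is an integer. Give cube $j$ parameters

$$|u_j|\le\tfrac14,\qquad|v_j|\le c_0h^\gamma,\qquad|y_j|\le c_0h^\beta,$$

where $c_0\le1/12$ is a small constant. Let $\phi_j$ be $\phi$ translated and dilated onto cube $j$. On that cube set

$$p=q=1+u_j\phi_j,\qquad \mu_1=\tfrac12\big(1+(u_j+v_j)\phi_j\big),\qquad \mu_0=\tfrac12\big(1+(u_j-v_j)\phi_j\big),$$

$$f_1=\frac12+\frac{y_j\phi_j}{1+(u_j+v_j)\phi_j},\qquad f_0\equiv\lambda .$$

Rewards are Bernoulli, and the constant $\lambda\in[0,1]$ is chosen below. The weights are

$$w_1=2-\frac{2v_j\phi_j}{1+(u_j+v_j)\phi_j},\qquad w_0=2+\frac{2v_j\phi_j}{1+(u_j-v_j)\phi_j}.$$

The nonconstant parts of $f_1$ and $w_t$ are disjoint bumps of width $h$ and heights $O(c_0h^\beta)$ and $O(c_0h^\gamma)$. Their shapes form a bounded family in every $C^k$. Hence Assumptions 1 and 2 hold for small $c_0$.

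Since $\mu_1f_1=(\mu_1+y_j\phi_j)/2$, **the law $D_{u,v,y}$ of a record is affine in $(u,v,y)$.** Its derivative in any single coordinate has norm at most $1/K$. Using $\int\phi=0$, we also find

$$V_1=\frac12-\frac1K\sum_jy_jv_j\,G(u_j+v_j),\qquad G(s)=\int\frac{\phi^2}{1+s\phi}.\tag{11}$$

Let $F(s)=sG(s)=-\int\phi/(1+s\phi)$. For $|s|\le1/2$, differentiation and Jensen's inequality give a constant $c_1>0$ with

$$\begin{aligned}G^{(m)}(s)&=m!\int\frac{\phi^{m+2}}{(1+s\phi)^{m+1}}\ge m!\,c_1^m&&(m\ge2\text{ even}),\\ F^{(m)}(s)&=m!\int\frac{\phi^{m+1}}{(1+s\phi)^{m+1}}\ge m!\,c_1^m&&(m\text{ odd}).\end{aligned}\tag{12}$$

**Lemma 7** (Two priors). *Suppose that under two priors on $(u,v,y)$, the means of $V_1$ differ by $4\Delta$ and its variances are at most $\Delta^2/8$. Let $\lambda$ be the midpoint of the means. If the two mixture laws of the analyst's observations are within total variation distance $1/2$ for every protocol in a class, then $\Delta$ is a lower bound for that class.*

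*Proof.* Under each prior, $V_1$ is within $\Delta$ of its mean with probability at least $7/8$. A choice between the constant policies is a test between the priors, and its two error probabilities sum to at least $1/2$. The probabilities of regret at least $\Delta$ thus sum to at least $1/4$.

An estimator of $V_1$ or of $V_1-V_0=V_1-\lambda$ gives a choice by thresholding. The regret of that choice is at most the estimation error. ∎

### D.2 A moment-matching bound for interactive protocols

**Lemma 8.** *Let $D_z=D_0+\sum_{k=1}^mz_k\sigma_k$ be a probability measure for every $z\in[-1,1]^m$. Let $\mathbb P_z$ be the law of the transcript of an $\varepsilon$-LDP protocol run on $2n$ i.i.d. records from $D_z$. Then*

$$\Big\|2^{-m}\sum_{z\in\{\pm1\}^m}z_1\cdots z_m\,\mathbb P_z\Big\|\le\prod_{k=1}^m\big(e\sqrt m\,N\|\sigma_k\|\big).$$

*Proof.* We may assume that each $\sigma_k\ne0$. Write $\sigma m_i=\int m_i(W\mid\cdot)\,d\sigma$. The transcript density $\ell_z=\prod_iD_zm_i$ is a polynomial in $z$. By the fundamental theorem of calculus, the signed measure in the lemma has density

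$$2^{-m}\int_{[-1,1]^m}\partial_1\cdots\partial_m\ell_z\,dz .$$

It suffices to bound the $L^1$ norm of this derivative at a fixed $z$. Transcripts with $\ell_z=0$ can be discarded, since then some $m_i(W\mid\cdot)$ vanishes identically. For $t\in\mathbb C^m$,

$$\frac{\ell_{z+t}}{\ell_z}=\prod_i(1+\varrho_i),\qquad \varrho_i=\sum_kt_k\frac{\sigma_km_i}{D_zm_i}.$$

Each $\sigma_k$ has total mass zero. Privacy and $e^\varepsilon-1\le2\varepsilon$ therefore give $|\varrho_i|\le\Theta:=\varepsilon\sum_k|t_k|\|\sigma_k\|$.

Let $\sigma=\sum_k(\operatorname{Re}t_k)\sigma_k$. For every nonempty set $I$ of users,

$$\mathbb E_z\prod_{i\in I}\operatorname{Re}\varrho_i=\int\prod_{i\in I}\sigma m_i\prod_{i\notin I}D_zm_i=0 .$$

Indeed, integrating over the transcript first gives 1, and $\sigma$ has total mass zero. Now $0\le|1+\varrho_i|^2\le1+\Theta^2+2\operatorname{Re}\varrho_i$. Expanding the product of these upper bounds gives

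$$\mathbb E_z|\ell_{z+t}/\ell_z|^2\le(1+\Theta^2)^{2n},\qquad\text{so}\qquad\int|\ell_{z+t}|\le e^{n\Theta^2}.$$

On the torus $|t_k|=1/(\sqrt mN\|\sigma_k\|)$ we have $n\Theta^2=m$. Cauchy's integral formula on this torus proves the claim. ∎

We apply this to *parity priors*. Each cube independently receives a uniform vector $z\in\{\pm1\}^m$, conditioned on $z_1\cdots z_m=+1$ under one prior and on $z_1\cdots z_m=-1$ under the other. The cube's parameters are affine in $z$. Change the parity one cube at a time, and apply Lemma 8 conditionally on all other cubes. The two transcript mixtures satisfy

$$\mathrm{TV}\le K\prod_{k=1}^m\big(e\sqrt m\,N\|\sigma_k\|\big).\tag{13}$$

For a smooth function of $z$, the two prior means differ by twice the average of its derivative $\partial_1\cdots\partial_m$ over $[-1,1]^m$.

### D.3 Proof of Theorem 2(ii) and (iii)

Under any prior with independent cubes, (11) gives

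$$\operatorname{sd}(V_1)\le CK^{-a-b-1/2}.\tag{14}$$

**The parametric term.** Take $K=1$, $u=0$, $v=c_0$ and $y=\pm c_0/N$. The two values of $V_1$ differ by at least $c/N$. Bound (13) with $m=1$ gives $\mathrm{TV}\le ec_0<1/2$. Lemma 7 yields the lower bound $c/N$, with $p=q\equiv1$.

**Unknown rough densities.** Choose an even $m\in[\sqrt{\log N},\sqrt{\log N}+2]$ and the smallest admissible $K\ge Ne^{3\sqrt{\log N}}$. Use the parity priors with

$$u_j=\frac{z_1+\dots+z_m}{4m},\qquad v_j=c_0h^\gamma,\qquad y_j=c_0h^\beta .$$

By (11), (12) and $m!\ge(m/e)^m$, the means of $V_1$ differ by at least

$$2c_0^2K^{-a-b}(4m)^{-m}m!\,c_1^m\ge K^{-a-b}e^{-Cm}.$$

The standard deviations in (14) are negligible in comparison. Since $\|\sigma_k\|\le1/(4mK)$, bound (13) gives

$$\mathrm{TV}\le K(N/K)^m\le KN^{-3}\to0.$$

Lemma 7 yields $N^{-(a+b)}e^{-C\sqrt{\log N}}$. This proves (ii).

**Known uniform densities.** Set $u=0$. Use the parity priors with $m=2$ and $(y_j,v_j)=(c_0h^\beta z_1,\,c_0h^\gamma z_2)$. Because $G\ge c$, the means differ by at least $cK^{-a-b}$. Bound (13) gives $\mathrm{TV}\le CN^2K^{-1-a-b}$. Take $K$ of order $N^{2/(1+a+b)}$ with a large constant. Lemma 7 and (14), together with the parametric term, prove the first claim of (iii).

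If $\gamma=0$, use $K$ and $m$ as in the rough case, but with $m$ odd. Set $u=0$, $y_j=c_0h^\beta$ and $v_j=c_0(z_1+\dots+z_m)/m$. The summands in (11) become $y_jF(v_j)$. By (12), the means differ by at least $K^{-a}e^{-Cm}$, and again $\|\sigma_k\|\le1/(4mK)$. The same argument proves the second claim. ∎

### D.4 Proof of Theorem 1(ii)

By (12), $G$ is strictly convex. Hence there are $u_+,u_-\in[-1/4,1/4]$ with $G(u_+)>G(u_-)$. Take $c_0$ small enough that $G(u_++v)-G(u_-+v)\ge c$ whenever $|v|\le c_0$.

Let $z,z'$ be independent and uniform on $\{\pm1\}^K$. Under the prior indexed by $\iota\in\{\pm1\}$, set

$$\zeta_j=\iota z_jz'_j,\qquad u_j=u_{\zeta_j},\qquad y_j=c_0h^\beta z_j,\qquad v_j=c_0h^\gamma z'_j .$$

The signs $\zeta_j$ and $z'_j$ are independent. By (11), the means of $V_1$ differ by at least $cK^{-a-b}$, and (14) applies. We disclose $\zeta$, and hence $Q$, after privatization. We also condition on the public randomness, since the bounds below are uniform in it.

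**Removing the design.** By affinity,

$$D_{u,v,y}=\tfrac13\big(D_{3u,0,0}+D_{0,3v,0}+D_{0,0,3y}\big),$$

and all three terms are probability measures. Let $W$ and $W'$ be transcripts of independent runs of the protocol on $D_{0,0,3y}$ and $D_{0,3v,0}$.

From $(\zeta,W,W')$ one can simulate the actual transcript without knowing $\iota$. For each user, choose uniformly among that user's message in $W$, the message in $W'$, and a new message generated from $D_{3u,0,0}$. This step uses non-interactivity.

Let $zz'$ be the coordinatewise product and let $\mathcal I=I(zz';W,W')$ be the mutual information. By Pinsker's inequality, for either $\iota$, the law of $(\zeta,W,W')$ is within $\sqrt{\mathcal I/2}$ of the product of its marginals. That product does not depend on $\iota$. Hence $\mathrm{TV}\le\sqrt{2\mathcal I}$.

**Bounding the information.** Put $M_j=\mathbb E[z_j\mid W,z_{-j}]$ and $M'_j=\mathbb E[z'_j\mid W',z'_{-j}]$. The pairs $(z,W)$ and $(z',W')$ are independent, so the conditional mean of $z_jz'_j$ given $(W,W',z_{-j},z'_{-j})$ is $M_jM'_j$. A sign with mean $x$ has divergence at most $x^2$ from a uniform sign. The chain rule and independence across cubes give

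$$\mathcal I\le\sum_jI\big(z_jz'_j;\,W,W',z_{-j},z'_{-j}\big)\le\sum_j\mathbb EM_j^2\;\mathbb EM_j'^2 .$$

Fix $z_{-j}$ and let $\ell_\pm$ be the densities of $W$ when $z_j=\pm1$. Then

$$\mathbb E[M_j^2\mid z_{-j}]=\frac12\int\frac{(\ell_+-\ell_-)^2}{\ell_++\ell_-}\le\int\big(\sqrt{\ell_+}-\sqrt{\ell_-}\big)^2\le\mathrm{KL}(\ell_+\|\ell_-).$$

By [6, Theorem 1], an $\varepsilon$-LDP kernel maps two laws at total variation distance $x$ to laws with divergence at most $4(e^\varepsilon-1)^2x^2$. Here $x\le K^{-1-a}$ and there are $2n$ independent messages. Therefore

$$\mathbb EM_j^2\le\min\{1,\,CN^2K^{-2-2a}\},\qquad \mathbb EM_j'^2\le\min\{1,\,CN^2K^{-2-2b}\},$$

where the second bound follows in the same way. It follows that

$$\mathcal I\le C\min\Big\{\Big(\frac N{K^{\max(a,b)+1/2}}\Big)^2,\ \Big(\frac N{K^{(a+b)/2+3/4}}\Big)^4\Big\}.$$

**Conclusion.** Let $\kappa'=\max\{\max(a,b)+1/2,\ (a+b)/2+3/4\}$. Taking $K$ of order $N^{1/\kappa'}$ with a large constant gives $\mathcal I\le1/8$. Lemma 7 then yields the lower bound $cN^{-(a+b)/\kappa'}$.

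If $a+b\ge1/2$, then $\kappa=\max(a+b,\kappa')$. Combining this bound with the parametric term of Appendix D.3 gives $cN^{-(a+b)/\kappa}$, even with $Q$ disclosed. If $a+b<1/2$, then $\kappa=1$ and the claim follows from Theorem 2(ii). ∎
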